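# Linear Stochastic Bandits at the Fixed-Design Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear stochastic bandits whose parameter lies in an arbitrary known set and whose decision sets are chosen adaptively. Let $H$ be the statistical complexity that the parameter set would have if the actions actually played had been fixed in advance. We first determine how much adaptivity enlarges confidence sets. For convex sets in dimension $d$, the worst-case squared radius grows from $H$ to $\min\{H^3,\sqrt{Hd}\}$, up to a logarithmic factor. We then show that regret does not pay this price. For every parameter set, we give an algorithm with expected regret of order $\sqrt{n\gamma H}\log\gamma$, where $\gamma$ is the log-determinant of the design. Apart from the last factor, this is what optimism would deliver if confidence sets of fixed-design size existed. The bound contains no sequential complexity measure, and it applies to VC classes that cannot be learned online.

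## 1 Introduction

In a linear stochastic bandit, a learner repeatedly picks a vector from a decision set and is paid its inner product with an unknown parameter, plus noise. Over $n$ rounds, the learner tries to earn almost as much as someone who knows the parameter. Section 1.2 gives the model.

Versions of the problem differ in what is known about the parameter. It may lie in a Euclidean ball (Auer, 2002, Dani et al., 2008, Abbasi-Yadkori et al., 2011) or in a ball of a kernel space (Srinivas et al., 2010). It may be sparse (Abbasi-Yadkori et al., 2012) or of low rank (Jun et al., 2019). We allow an arbitrary set $\Theta$.

When the decision sets are large and adaptive, the general methods go through estimation. An optimistic algorithm whose confidence sets have squared radius $\beta_n$ has regret of order

$$\sqrt{n\,\gamma_n\,\beta_n}, \tag{1}$$

where $\gamma_n$ is the log-determinant of the regularized design. For $\beta_n$ one can use $\gamma_n$ itself (Abbasi-Yadkori et al., 2011), a supremum-norm entropy (Russo and Van Roy, 2013), or the regret of an online regression algorithm (Abbasi-Yadkori et al., 2012). Foster et al. (2020) avoid optimism, but their bound also involves online regression, whose regret is governed by sequential complexities (Rakhlin and Sridharan, 2014). Ordinary statistical complexities are known to suffice for i.i.d. contexts (Xu and Zeevi, 2020). Other bounds exploit small decision sets (Auer, 2002, Jin, 2026).

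For a ball, the radius of Abbasi-Yadkori et al. (2011) is computed from the actions that were played. Its worst-case order, $d\log n$, is within a logarithmic factor of what a fixed design allows. We ask whether adaptivity is this cheap for every parameter set. Our benchmark is the metric entropy $H_n$ of $\Theta$ on the realized design, taken at its critical scale.

For confidence sets the answer is no, and we find the size of the loss. A new self-normalized inequality gives a squared radius $\widetilde O(\sqrt{H_nd})$ for every set. For convex sets, a second construction gives $O(H_n^3)$ in any dimension. One family of examples shows that no estimator improves on the minimum of the two.

For regret the answer is yes, and this is our main result. Theorem 4 obtains (1) with $H_n$ in place of $\beta_n$, at the cost of a factor $\log\gamma_n$. It needs no convexity, and both $\gamma_n$ and $H_n$ are computed from the actions played. The bound is optimal up to logarithmic factors. By our lower bound, it cannot be reached by improving the radius in (1).

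As an application, suppose that $d$ items arrive over time, actions are combinations of items, and item values come from a class of pseudo-dimension $p$. Online regression can be useless here even for $p=1$, and (1) then gives $\widetilde O(d\sqrt n)$. We obtain $\widetilde O(\sqrt{pdn})$.

### 1.1 Notation

For a positive semidefinite matrix $V$, let $\|x\|_V=\sqrt{x^\top Vx}$. The $V$-diameter of a set is its diameter in this seminorm. We write $y_{1:t}$ for $(y_1,\dots,y_t)$. Logarithms are natural, and $C,c$ are positive universal constants whose values may change. We do not discuss measurability of the selections made by our procedures.

### 1.2 The Learning Model

The learner knows a set $\Theta\subseteq\{\theta\in\mathbb R^d:\|\theta\|_2\le S\}$ that contains the unknown parameter $\theta_*$. In round $t$ it receives a nonempty compact set $D_t\subseteq\mathbb R^d$, which may depend on $\theta_*$ and on the entire past. It chooses $X_t\in D_t$ and observes

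$$Y_t=\langle X_t,\theta_*\rangle+\eta_t .$$

Let $F_{t-1}$ be generated by everything up to and including the choice of $X_t$. We assume that $\mathbf E[e^{a\eta_t}\mid F_{t-1}]\le e^{a^2/2}$ for all real $a$. The regret is

$$R_n=\sum_{t=1}^n\Big(\max_{x\in D_t}\langle x,\theta_*\rangle-\langle X_t,\theta_*\rangle\Big).$$

Fix $\lambda>0$ and put

$$V_t=\sum_{s=1}^tX_sX_s^\top,\qquad \overline V_t=\lambda I+V_t,\qquad \gamma_t=\log\det(I+V_t/\lambda).$$

The matrix with rows $X_1^\top,\dots,X_t^\top$ is $\mathbf X_t$. In Sections 3 and 4, the actions may be any sequence with $X_t$ measurable with respect to $F_{t-1}$.

## 2 Optimism and the Fixed-Design Benchmark

Let $N(\Theta,V,r)$ be the smallest number of cells in a partition of $\Theta$ into sets of $V$-diameter at most $r$. Define

$$H(\Theta,V)=\inf_{r>0}\big\{\log N(\Theta,V,r)+r^2\big\},\qquad H_t=H(\Theta,V_t).$$

This quantity is nondecreasing in both $\Theta$ and $V$. It is the classical complexity of fixed-design regression (Yang and Barron, 1999, Mourtada, 2023). If the actions are deterministic, least squares over one representative per cell satisfies

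$$\|\widehat\theta_t-\theta_*\|_{V_t}^2\le C\big(1+H_t+\log(1/\delta)\big) \tag{2}$$

with probability at least $1-\delta$. A volume argument gives $H_t\le C(\gamma_t+\lambda S^2)$, and $H_t$ is far smaller for structured sets.

An optimistic algorithm plays the action that is best for the most favorable parameter in its confidence set. If (2) held for adaptive designs, its regret would be about $\sqrt{n\gamma_nH_n}$. The obstacle is that the partition depends on $V_t$, and therefore on the noise. The next two sections measure the effect of this dependence.

## 3 Self-Normalized Tail Inequality for Arbitrary Parameter Sets

Let $Z_t=\sum_{s\le t}\eta_sX_s$. The following theorem is proved in Appendix A.

**Theorem 1 (Self-Normalized Bound for Arbitrary Sets).** *Assume $\|X_t\|_2\le L$ for all $t$, and let $d_t=1+d\log(1+tL^2S^2)$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, for all $t\ge0$,*

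$$\sup_{\theta\in\Theta}\Big\{\langle\theta-\theta_*,Z_t\rangle-\tfrac12\|\theta-\theta_*\|_{V_t}^2\Big\}\le 8\sqrt{(1+H_t)\,d_t}+\log(1/\delta).$$

The proof uses the method of mixtures (de la Peña et al., 2004, Abbasi-Yadkori et al., 2011). The new part is the mixing distribution. Before seeing any data, we greedily select about $\sqrt{d_t/H_t}$ designs of low entropy, for each possible order of magnitude of $d_t$ and $H_t$. Their sum serves as a regularizer that no other design of low entropy can enlarge by much.

Since $H_t\le Cd_t$, the bound never exceeds the usual order $d\log t$. Recent refinements of the Euclidean inequality concern its dependence on scale and variance (Chen et al., 2026, Janz, 2026). Foster et al. (2017) obtain design-dependent guarantees for balls of other norms, with a loss given by the UMD constant of the norm. Theorem 1 makes no assumption on the geometry of $\Theta$.

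## 4 Construction of Confidence Sets

Each part of the next theorem defines a confidence set, because $H_t$ is a function of the observed actions. The proof is in Appendix B.

**Theorem 2 (Confidence Sets).** *Let $\Theta$ be compact and $\delta\in(0,1)$.*

*(a) Under the assumptions of Theorem 1, least squares over $\Theta$ satisfies, with probability at least $1-\delta$, for all $t$,*

$$\|\widehat\theta_t-\theta_*\|_{V_t}^2\le 64\sqrt{(1+H_t)\,d_t}+8\log(1/\delta).$$

*(b) If $\Theta$ is convex, there is an estimator that satisfies, with probability at least $1-\delta$, for all $t$,*

$$\|\widehat\theta_t-\theta_*\|_{V_t}^2\le C(1+H_t)^3+4\log(1/\delta).$$

Part (b) does not involve $d$, $S$ or $L$. Its estimator builds a small basis for $\Theta$ as the actions arrive. We bound the size of this basis by comparing volumes with covering numbers, as Li and Siegel (2024) do for greedy approximation.

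### 4.1 Lower Bound

The proof of the following theorem is in Appendix C.

**Theorem 3 (Price of Adaptivity).** *Let $n\ge1$ and $d\ge2n$. There are a finite set $\Theta_0\subset\mathbb R^d$, with convex hull $\Theta$, and a rule that selects $X_t$ from $Y_{1:t-1}$, with the following properties.*

*(a) We have $S=\sqrt n$ and $L=1$. Every design that the rule can produce satisfies*

$$H(\Theta,V_n)\le C\big(n^{1/3}+n^2/d\big),\qquad H(\Theta_0,V_n)\le\log(n+2)+Cn^2/d .$$

*(b) For every estimator $\widehat u\in\mathbb R^n$ of the mean rewards, there is a $\theta_*\in\Theta_0$, with rewards in $\{-1,1\}$, such that*

$$\Pr\big[\|\widehat u-\mathbf X_n\theta_*\|_2^2\ge n/4\big]\ge1/2 .$$

For $C\le k\le d$, take $n=\lfloor c\min\{k^3,\sqrt{kd}\}\rfloor$. Then $H_n\le k$, and every estimator has squared error of order at least

$$\min\{k^3,\sqrt{kd}\}.$$

Thus Theorem 2(b) is tight up to a constant, and Theorem 2(a) is tight up to a factor $\sqrt{\log d}$ on these examples. Convexity is needed in Theorem 2(b): when $d\ge n^2$, the set $\Theta_0$ has entropy $O(\log n)$ and forces error $n/4$.

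The estimator in Theorem 3 sees all the data, so the bound also applies to online predictors. Tree constructions are a familiar obstacle to online prediction (Littlestone, 1988), including for monotone functions (Kotłowski et al., 2016). Our example places such a tree in low dimension and makes estimation hard even in hindsight. Lattimore (2023) proves a different lower bound for adaptive designs, concerning a single linear functional.

## 5 Regret Analysis of the MULTIRATE SWITCHING Algorithm

In this section we also allow the learner to receive side information. At the start of round $t$ it is told a set $\Theta_t$, where $\Theta\supseteq\Theta_1\supseteq\Theta_2\supseteq\cdots$ and every $\Theta_t$ contains $\theta_*$. We now put

$$H_t=H(\Theta_t,V_t),\qquad H_n^*=\max_{t\le n}H_t .$$

Without side information, $H_n^*=H_n$.

**Theorem 4 (Regret at the Fixed-Design Rate).** *Assume $|\langle x,\theta_*\rangle|\le1$ for all $t$ and all $x\in D_t$. Given $n$, $\lambda$ and $S$, the MULTIRATE SWITCHING algorithm satisfies*

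$$\mathbf E R_n\le C\,\mathbf E\left[\log(2+\gamma_n)\sqrt{n\,(1+\gamma_n)\,(1+\lambda S^2+H_n^*)}\right].$$

The proof is in Appendix D. Since $H_n^*\le C(\gamma_n+\lambda S^2)$, the theorem recovers the order of the bound for OFUL, the optimistic algorithm of Abbasi-Yadkori et al. (2011), up to the factor $\log(2+\gamma_n)$. Section 6 shows that it is optimal up to logarithmic factors.

### 5.1 The Algorithm

The rarely switching algorithm of Abbasi-Yadkori et al. (2011) recomputes its estimate whenever the determinant grows by a fixed factor. We use this rule at all dyadic rates at once, and we apply it to partitions of the parameter set.

The algorithm runs in epochs. An epoch has an entropy budget $k\ge\max\{1,\lambda S^2\}$ and a determinant budget $\Gamma=2^m$, with $m\ge1$. Inside an epoch, rounds are numbered from 1, and $V_t,\gamma_t,H_t$ use only the actions of that epoch. The epoch ends after the first round with $H_t\ge k$ or $\gamma_t\ge\Gamma$. Each budget that was reached is then doubled. The first epoch uses the smallest allowed budgets.

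For each time $s\ge1$ before the end of the epoch, fix a partition $\mathcal P_s$ of $\Theta_s$ into at most $e^k$ cells of $V_s$-diameter at most $\sqrt k$. Let $\mathcal P_0$ have a single cell. Each *level* $i\in\{0,\dots,m\}$ keeps a time $\tau_i$ and a probability vector $q_i$ on the cells of $\mathcal P_{\tau_i}$. It switches to the current partition whenever $\gamma_t$ passes a multiple of $2^i$.

The reason for this schedule is as follows. Level $i$ uses at most $\Gamma/2^i$ partitions, so it has $k\Gamma/2^i$ nats to learn. Between its switches, the design gains about $2^i$ new directions, so this information costs what it would in a bandit of dimension $2^i$. The product of the two quantities is $k\Gamma$ at every level.

By shrinking $\Theta_t$, we may assume that $|\langle x,\theta\rangle|\le1$ for all $x\in D_t$ and $\theta\in\Theta_t$. A *belief* in round $t$ is a finitely supported distribution $\nu$ on $\Theta_t$ that gives positive mass to each cell, at each level, that meets $\Theta_t$. We use the following notation:

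- $z_i(\theta)$ is the level-$i$ cell that contains $\theta$.
- $\bar\theta$ is the mean of $\nu$, and $\bar\theta_z$ is its conditional mean on the cell $z$.
- $x(\theta)$ is a best action in $D_t$ for $\theta$, and $p_\nu$ is the law of $x(\theta)$ when $\theta\sim\nu$.
- $u(x)=\min\{1,\|x\|^2_{\overline V_{t-1}^{-1}}\}$, and $u_\nu=\mathbf E_{x\sim p_\nu}u(x)$.

Let $w=n/\Gamma$ and $\varepsilon=\sqrt{k/w}$. Define

$$\psi_z(x,y)=\tfrac19\Big[(y-\langle x,\bar\theta\rangle)\langle x,\bar\theta_z-\bar\theta\rangle-\tfrac12\langle x,\bar\theta_z-\bar\theta\rangle^2\Big],$$

$$I_i(\nu,\theta)=\log\frac{\nu(z_i(\theta))}{q_i(z_i(\theta))}+\mathbf E_{x\sim p_\nu}\,\psi_{z_i(\theta)}\big(x,\langle x,\theta\rangle\big),$$

$$G(\nu,\theta)=\mathbf E_{x\sim p_\nu}\langle x(\theta)-x,\theta\rangle-\big(2+(m+1)\varepsilon w\big)u_\nu-\frac{54}{\varepsilon}\sum_{i=0}^m2^iI_i(\nu,\theta).$$

Thus $G$ is the regret of one round, less a credit for growth of the determinant and a credit for progress at each level.

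> Set $\tau_i=0$, and let $q_i$ be the point mass on the single cell, for all $i$.
>
> **for** $t=1,2,\dots$ **do**
>
> 1. Receive $D_t$ and $\Theta_t$.
> 2. Find a finitely supported distribution $\mu$ over beliefs such that $\mathbf E_{\nu\sim\mu}G(\nu,\theta)\le12(m+1)\varepsilon$ for all $\theta\in\Theta_t$.
> 3. Draw $\nu\sim\mu$, play $X_t\sim p_\nu$, and observe $Y_t$.
> 4. For every $i$, set $q_i(z)\propto\nu(z)\exp(\psi_z(X_t,Y_t))$. Cells with $\nu(z)=0$ get weight zero.
> 5. If $H_t\ge k$ or $\gamma_t\ge\Gamma$, end the epoch.
> 6. For every $i$ with $\lfloor\gamma_t/2^i\rfloor>\lfloor\gamma_{t-1}/2^i\rfloor$, set $\tau_i=t$ and make $q_i$ uniform on $\mathcal P_t$.
>
> **end for**

Figure 1: One epoch of the MULTIRATE SWITCHING algorithm. Lemma 8 shows that step 2 is feasible.

Steps 2–4 follow exploration by optimization (Lattimore and György, 2021) and the algorithmic beliefs of Xu and Zeevi (2023). The analysis of one level extends the information-ratio argument of Russo and Van Roy (2016). Fixed partitions and chaining were brought into that argument by Dong and Van Roy (2018) and Gouverneur et al. (2024). Blanchard (2025) rebuilds covers from past data on dyadic time intervals, for smoothed online learning. Our schedule is driven by the determinant and needs no smoothness of the contexts.

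## 6 Bandit Problem with Arriving Items

Suppose that $d$ items arrive at arbitrary times. Item $j$ has a descriptor $c_j$ from an arbitrary space. The descriptor is fixed in advance and revealed when the item arrives. The value of the item is $\theta_{*,j}=f_*(c_j)$, where $f_*$ belongs to a known class $\mathcal F$ of functions into $[-1,1]$. An action is a vector $x$ with $\|x\|_1\le1$ that is supported on the items that have arrived. The decision sets may be adaptive.

**Theorem 5 (Regret for VC Classes).** *If $\mathcal F$ has pseudo-dimension $p\ge1$ and $n\ge2$, then the MULTIRATE SWITCHING algorithm with $\lambda=1/d$ satisfies*

$$\mathbf E R_n\le C\sqrt{pdn}\,\log(n)\,\log(2+d\log n).$$

The proof is in Appendix E. For comparison, let $\mathcal F$ be the $\pm1$-valued thresholds on the real line, so that $p=1$. If the descriptors come from a random bisection search, each new item has a value that is an unpredictable fair sign. Any online regression algorithm then has expected squared error at least $d$ on the actions $e_1,\dots,e_d$. Reductions to online regression therefore guarantee only $\widetilde O(d\sqrt n)$, whereas Theorem 5 gives $\widetilde O(\sqrt{dn})$.

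Lattimore and Szepesvári (2020, Theorem 24.3) prove the following lower bound. Let $d/p\ge2$ be an integer and $n\ge pd$, and let an action select one coordinate from each of $p$ equal blocks. Under standard Gaussian noise, every algorithm has expected regret at least $c\sqrt{pdn}$ for some $p$-sparse parameter with entries bounded by $\sqrt{d/(pn)}$.

Dividing these actions by $p$ and multiplying the parameter by $p$ gives an instance of our problem. The class of $p$-sparse vectors has pseudo-dimension $p$, and here $\gamma_n=O(d\log n)$ and $H_n^*=O(p\log n)$. Hence Theorems 4 and 5 are optimal up to logarithmic factors over this whole range of $p$ and $d$.

## 7 Conclusions

Adaptive sampling has a polynomial cost for confidence sets over general parameter sets, and we have identified that cost. The regret bound that fixed-design confidence sets would imply is attainable nevertheless, for every parameter set, up to a logarithmic factor.

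Our results are statistical. The procedures construct partitions and solve minimax problems, and we do not claim that they are computationally efficient. The regret bound holds in expectation, for a known horizon. Theorem 3 rules out a better radius in (1), but it does not exclude a different analysis of some optimistic algorithm. We also do not know whether the factor $\log\gamma_n$ is needed.

## A Proof of Theorem 1

For $k,g\in\{2,4,8,\dots\}$, consider the deterministic family

$$\mathcal V_{k,g}=\big\{U\succeq0:\ H(\Theta,U)<k,\ \ d\log(1+S^2\operatorname{trace}U)\le g\big\}.$$

Put $j=\lceil\sqrt{g/k}\,\rceil$ and start from $W=S^{-2}I$. As long as some $U\in\mathcal V_{k,g}$ satisfies

$$\log\det(W+U)-\log\det W>g/j+1,$$

add it to $W$.

Fewer than $j$ additions take place. Indeed, $j$ additions would raise the log-determinant by more than $g+j$. But if $a$ is the largest value of $S^2\operatorname{trace}U$ among the added matrices, the AM–GM inequality bounds the total increase by

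$$d\log(1+ja/d)\le d\log(1+a)+d\log(1+j/d)\le g+j .$$

The final matrix $W$ therefore satisfies

$$\log\frac{\det(W+U)}{\det W}\le\sqrt{kg}+1\qquad\text{for all }U\in\mathcal V_{k,g}. \tag{3}$$

For each added matrix, take a partition that witnesses $H(\Theta,U)<k$, and form the common refinement. Logarithms of cell counts add, and so do squared diameters. We obtain $N$ cells, each of squared $W$-diameter at most $r^2+4$, where

$$\log N+r^2\le(j-1)k\le\sqrt{kg}. \tag{4}$$

Choose a point $v$ in each cell. Let $\pi_{k,g}$ be the uniform mixture of the Gaussians $\mathcal N(v,W^{-1})$, and let $\pi=\sum_{k,g}\pi_{k,g}/(kg)$. This is a probability measure that does not depend on the data.

For every $\theta\in\mathbb R^d$, the process

$$M_t(\theta)=\exp\Big(\langle\theta-\theta_*,Z_t\rangle-\tfrac12\|\theta-\theta_*\|_{V_t}^2\Big)$$

is a nonnegative supermartingale that starts at one. So is $\int M_t\,d\pi$. By Ville's inequality, with probability at least $1-\delta$ we have $\int M_t\,d\pi\le1/\delta$ for all $t$. We work on this event.

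Fix $t$ and choose $k\le2(1+H_t)$ and $g\le2d_t$ with $V_t\in\mathcal V_{k,g}$. Completing the square gives

$$\int M_t\,d\mathcal N(v,W^{-1})=\Big(\frac{\det W}{\det(W+V_t)}\Big)^{1/2}\max_{\theta\in\mathbb R^d}M_t(\theta)\,e^{-\|\theta-v\|_W^2/2}.$$

For $\theta\in\Theta$, use the point $v$ in its cell. By (3) and (4),

$$\begin{aligned}\log M_t(\theta)&\le\log\tfrac1\delta+\log(kg)+\log N+\tfrac12(r^2+4)+\tfrac12(\sqrt{kg}+1)\\&\le\log\tfrac1\delta+4\sqrt{kg}.\end{aligned}$$

The last step uses $\log(kg)\le\sqrt{kg}$ and $\sqrt{kg}\ge2$. Substituting the bounds on $k$ and $g$ proves the theorem. □

## B Proof of Theorem 2

*Proof of (a).* Let $\Delta=\widehat\theta_t-\theta_*$. The definition of least squares gives $\langle\Delta,Z_t\rangle\ge\frac12\|\Delta\|_{V_t}^2$. Apply Theorem 1 to the set $\Theta/2$ and the point $\theta_*/2$, with the same actions and noise. The entropy of this set is at most $H_t$, so

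$$\tfrac18\|\Delta\|_{V_t}^2\le\tfrac12\langle\Delta,Z_t\rangle-\tfrac18\|\Delta\|_{V_t}^2\le8\sqrt{(1+H_t)d_t}+\log(1/\delta).\qquad\square$$

For part (b), let $B=\Theta-\Theta$, which is convex and symmetric.

**Lemma 6 (Determinant-Entropy Inequality).** *For any $b_1,\dots,b_m\in B$, the vectors $v_i=\mathbf X_tb_i$ satisfy*

$$\log\det\Big(I+\sum_{i=1}^m\frac{v_iv_i^\top}{i^2}\Big)\le16H_t .$$

*Proof.* Suppose that $\Theta$ has a partition into $N$ cells of $V_t$-diameter at most $r$. Then $\mathbf X_tB$ is covered by $N^2$ Euclidean balls of radius $2r$.

For $J\subseteq\{1,\dots,m\}$ with $|J|=j$, let $\Delta_J$ be the Gram determinant of $(v_i)_{i\in J}$. The convex hull of the points $\pm v_i$, $i\in J$, lies in $\mathbf X_tB$ and has $j$-dimensional volume $2^j\sqrt{\Delta_J}/j!$. The unit ball of $\mathbb R^j$ has squared volume at most $(2\pi)^j/j!$. Comparing volumes gives

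$$\Delta_J\le N^4\,j!\,(2\pi r^2)^j .$$

Euler's product for $\sinh(\pi z)/(\pi z)$ shows that

$$\sum_{|J|=j}\ \prod_{i\in J}i^{-2}\le\frac{\pi^{2j}}{(2j+1)!}\le\frac{\pi^{2j}}{4^j(j!)^2}.$$

Expanding in principal minors, the determinant in the lemma equals

$$\sum_J\Delta_J\prod_{i\in J}i^{-2}\le N^4\sum_{j\ge0}\frac{(\pi^3r^2/2)^j}{j!}=N^4e^{\pi^3r^2/2}.$$

Since $\pi^3/2<16$, the claim follows by taking the infimum over $r$. □

*Proof of (b).* Translate $\Theta$ and adjust the rewards so that $0\in\Theta$. Then $\theta_*\in B$. We maintain a list $b_1,\dots,b_m\in B$, which is initially empty. Define

$$Q_{t,m}(b)=\min_{a\in\mathbb R^m}\Big\{\Big\|b-\sum_{i\le m}\frac{a_ib_i}{i}\Big\|_{V_t}^2+\|a\|_2^2\Big\}.$$

This is nondecreasing in $t$. It also equals $v^\top(I+\sum_{i\le m}v_iv_i^\top/i^2)^{-1}v$ with $v=\mathbf X_tb$.

After seeing $X_t$, and before seeing $Y_t$, keep appending vectors $b\in B$ with $Q_{t,m}(b)>(m+1)^2$ until there are none. At every stage, the matrix determinant lemma and monotonicity in $t$ give

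$$\det\Big(I+\sum_{i\le m}\frac{v_iv_i^\top}{i^2}\Big)=\prod_{i\le m}\Big(1+\frac{Q_{t,i-1}(b_i)}{i^2}\Big)\ge2^m .$$

By Lemma 6, the process stops at a length $m_t\le24H_t$.

Define a feature vector $\phi_t\in\bigoplus_{m\ge0}\mathbb R^m$ whose block $m_t$ is $(\langle X_t,b_i\rangle/i)_{i\le m_t}$ and whose other blocks are zero. It is $F_{t-1}$-measurable. Let $\Phi$ have rows $\phi_1^\top,\dots,\phi_t^\top$, and put

$$P=\Phi(I+\Phi^\top\Phi)^{-1}\Phi^\top,\qquad u=\mathbf X_t\theta_*,\qquad\eta=\eta_{1:t}.$$

For each value $m$ taken by $m_1,\dots,m_t$, the last time $s\le t$ with $m_s=m$ satisfies $Q_{s,m}(\theta_*)\le(m+1)^2$. Placing the corresponding minimizer in block $m$ gives

$$u^\top(I-P)u=\min_a\big\{\|u-\Phi a\|_2^2+\|a\|_2^2\big\}\le(m_t+1)^3 .$$

The matrix $\Phi^\top\Phi$ is block diagonal. Applying Lemma 6 to each block gives $\log\det(I+\Phi^\top\Phi)\le16m_tH_t$.

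For predictable finite-dimensional features, Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-\delta$, for all $t$,

$$\eta^\top P\eta\le\log\det(I+\Phi^\top\Phi)+2\log(1/\delta).$$

It applies to our features as well. Restricting to the first $M$ blocks bounds by $\delta$ the probability of a failure at some time with $m_t\le M$, and these events increase with $M$.

Since $0\preceq P\preceq I$, we conclude that

$$\begin{aligned}\|PY_{1:t}-u\|_2^2&\le2u^\top(I-P)u+2\eta^\top P\eta\\&\le2(m_t+1)^3+32m_tH_t+4\log(1/\delta).\end{aligned}$$

Choose $\widehat\theta_t$ so that $\mathbf X_t\widehat\theta_t$ is the projection of $PY_{1:t}$ onto the convex set $\mathbf X_t\Theta$. Projection does not increase the distance to $u$. □

## C Proof of Theorem 3

Assign a unit vector $x_s\in\mathbb R^d$ to every sign string $s$ of length less than $n$. Proceeding from the empty string, draw $x_s$ uniformly among the unit vectors orthogonal to those of its proper prefixes, using independent randomness at each string. For $y\in\{-1,1\}^n$, put

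$$\theta_y=\sum_{t=1}^ny_t\,x_{y_{1:t-1}},\qquad\Theta_0=\{0\}\cup\{\theta_y\}_y .$$

The design rule is $X_t=x_{Y_{1:t-1}}$.

*Proof of (a).* Consider the design generated by a string $y$. Let $z$ first differ from $y$ in position $j$. Orthogonality along each path gives

$$\mathbf X_n\theta_z=w_j+e_z,\qquad w_j=(y_1,\dots,y_{j-1},-y_j,0,\dots,0),$$

where $e_z$ is supported on the last $q=n-j$ coordinates. Also $\mathbf X_n\theta_y=y$, which we call $w_{n+1}$.

Suppose that $q\ge1$, and condition on the $j$ vectors that the two paths share. The remaining vectors form two independent uniform orthonormal $q$-frames in a space of dimension $d-j$. Hence $\|e_z\|_2^2=qU$, where $U$ has the $\mathrm{Beta}(q/2,(d-j-q)/2)$ distribution. Therefore

$$\mathbf EU^n=\prod_{i=0}^{n-1}\frac{q+2i}{d-j+2i}\le(6n/d)^n,\qquad\Pr[U>48n/d]\le8^{-n}.$$

There are fewer than $4^n$ pairs $(y,z)$. So we can fix the vectors such that $\|e_z\|_2^2\le48n^2/d$ for every pair. Grouping the parameters by $j$, with a separate cell for $0$, proves the bound for $\Theta_0$.

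Every point of $\mathbf X_n\Theta$ is within distance $\sqrt{48n^2/d}$ of the convex hull of $0,w_1,\dots,w_{n+1}$. Multiply coordinate $t$ by $y_t$. Then $w_j$ becomes $2\cdot\mathbf 1\{t<j\}-\mathbf 1\{t\le j\}$. So each point of the hull becomes $2a-b$, for nonincreasing sequences $a,b\in[0,1]^n$.

For every probability measure $Q$, monotone functions into $[0,1]$ have $L_2(Q)$ entropy at most $C/\epsilon$ at scale $\epsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Thus the hull has Euclidean entropy at most $C\sqrt n/r$ at scale $r$. Taking $r=n^{1/6}$ proves the bound for $\Theta$. □

*Proof of (b).* If $\theta_*=0$, the rewards are independent fair signs. If $\theta_*=\theta_y$, induction on $t$ shows that $Y_t=\langle X_t,\theta_y\rangle=y_t$. In both cases the noise satisfies our assumption.

When $y$ is uniform, the data have the same law in the two cases. The vector of mean rewards is $0$ in the first case and $Y_{1:n}$ in the second. These vectors are $\sqrt n$ apart, so $\widehat u$ is always at distance at least $\sqrt n/2$ from one of them. One of the two events has probability at least $1/2$. If it is the second, averaging over $y$ yields a suitable $\theta_y$. □

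## D Proof of Theorem 4

We need three lemmas about a single round $t$ of an epoch. The switching rule ensures that

$$0=\tau_m\le\dots\le\tau_0\le t-1,\qquad\gamma_{t-1}-\gamma_{\tau_i}<2^i. \tag{5}$$

**Lemma 7 (Chaining over Switching Rates).** *Every belief $\nu$ satisfies $\mathbf E_{\theta\sim\nu}G(\nu,\theta)\le11(m+1)\varepsilon$.*

*Proof.* Unmarked expectations are over $\theta\sim\nu$. Write $\theta^i=\bar\theta_{z_i(\theta)}$, so that $\theta^m=\bar\theta$. A level-$i$ cell has squared $\overline V_{\tau_i}$-diameter at most $k+4\lambda S^2\le5k$, and $\theta^i$ lies in its convex hull. Hence

$$\|\theta-\theta^i\|^2_{\overline V_{\tau_i}}\le5k. \tag{6}$$

Let

$$J_i=\mathbf E\,\mathbf E_{x\sim p_\nu}\langle x,\theta^i-\bar\theta\rangle^2,$$

with $x$ independent of $\theta$. The first term of $I_i$ averages to a relative entropy, which is nonnegative. Conditioning on the cell shows that the second term averages to $J_i/18$. So

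$$J_i\le18\,\mathbf EI_i(\nu,\theta). \tag{7}$$

The average regret under the belief is $\rho=\mathbf E\langle x(\theta),\theta-\bar\theta\rangle$. Let $\xi=x(\theta)$ if $\|x(\theta)\|_{\overline V_{t-1}^{-1}}\le1$, and let $\xi=0$ otherwise. The second case has probability at most $u_\nu$. The matrix $\Sigma=\mathbf E\xi\xi^\top$ satisfies $\operatorname{trace}(\overline V_{t-1}^{-1}\Sigma)\le u_\nu$. Telescoping over the levels gives

$$\rho\le2u_\nu+\mathbf E\langle\xi,\theta-\theta^0\rangle+\sum_{i=1}^m\mathbf E\langle\xi,\theta^{i-1}-\theta^i\rangle. \tag{8}$$

We have $\overline V_{\tau_0}\preceq\overline V_{t-1}$, and by (5) the ratio of their determinants is less than $e$. So $\overline V_{t-1}\preceq e\overline V_{\tau_0}$. By (6) and the Cauchy–Schwarz inequality,

$$\mathbf E\langle\xi,\theta-\theta^0\rangle\le\sqrt{5eku_\nu}\le\sqrt{(1+wu_\nu)\,20\varepsilon^2}. \tag{9}$$

For $i\ge1$, let $A=\overline V_{\tau_i}+2^iw\Sigma$. Apply $a/(1+a)\le\log(1+a)\le a$ to eigenvalues, and then use (5):

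$$\begin{aligned}2^iw\operatorname{trace}(A^{-1}\Sigma)&\le\log\det A-\log\det\overline V_{\tau_i}\\&\le\log\det(\overline V_{t-1}+2^iw\Sigma)-\log\det\overline V_{\tau_i}\\&\le2^i+2^iwu_\nu .\end{aligned}$$

Since $\overline V_{\tau_i}\preceq\overline V_{\tau_{i-1}}$, inequality (6) also gives

$$\mathbf E\|\theta^{i-1}-\theta^i\|_A^2\le20k+2^{i+1}w(J_{i-1}+J_i).$$

Now $\mathbf E\|\xi\|_{A^{-1}}^2=\operatorname{trace}(A^{-1}\Sigma)$, so the Cauchy–Schwarz inequality yields

$$\mathbf E\langle\xi,\theta^{i-1}-\theta^i\rangle\le\sqrt{(1+wu_\nu)\big(20\varepsilon^2+2^{i+1}(J_{i-1}+J_i)\big)}. \tag{10}$$

Apply $\sqrt{ab}\le\varepsilon a/2+b/(2\varepsilon)$ to (9) and (10), and substitute into (8):

$$\rho\le2u_\nu+(m+1)\varepsilon\,(11+wu_\nu)+\frac3\varepsilon\sum_{i=0}^m2^iJ_i .$$

Together with (7), this is the claim. □

**Lemma 8 (Feasibility).** *The distribution $\mu$ in step 2 exists.*

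*Proof.* Every cell that meets $\Theta_t$ has positive weight under $q_i$. This follows by induction, because the sets $\Theta_t$ decrease. Hence $G$ is finite, and it is bounded below uniformly in $(\nu,\theta)$.

Among parameters that share a cell at every level, $G(\nu,\cdot)$ is Lipschitz, uniformly in $\nu$. We can therefore choose a finite set $F\subseteq\Theta_t$ such that every $\theta\in\Theta_t$ has a representative $\theta'\in F$ in the same cells, with $|G(\nu,\theta)-G(\nu,\theta')|\le\varepsilon$ for all beliefs $\nu$. Every distribution with support $F$ is a belief.

Let $b=11(m+1)\varepsilon$, and consider the vectors $(G(\nu,\theta))_{\theta\in F}$ as $\nu$ ranges over these distributions. Suppose that no convex combination of them has all coordinates below $b+\varepsilon$. By the separating hyperplane theorem, there is a probability vector $\pi$ on $F$ with $\mathbf E_{\theta\sim\pi}G(\nu,\theta)\ge b+\varepsilon$ for all such $\nu$.

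Take $\nu=(1-s)\pi+s\,\mathrm{Uniform}(F)$. Lemma 7 gives

$$b\ge(1-s)(b+\varepsilon)+s\inf G,$$

which is false for small $s>0$. So some convex combination is below $b+\varepsilon$ on $F$. On all of $\Theta_t$ it is at most $b+2\varepsilon\le12(m+1)\varepsilon$. □

**Lemma 9 (Progress of the Weights).** *Let $q_i^+$ be the weights after step 4, and let $z_*=z_i(\theta_*)$. Conditionally on the past and on $\nu$,*

$$\mathbf E\log\frac{q_i^+(z_*)}{q_i(z_*)}\ge I_i(\nu,\theta_*).$$

*Proof.* The function $\psi_z(x,y)$ is affine in $y$. By Jensen's inequality, it is therefore enough to show that the normalizing constant in step 4 has mean at most one.

Condition also on $X_t$. Put $h_z=\langle X_t,\bar\theta_z-\bar\theta\rangle$ and $a_z=\langle X_t,\theta_*-\bar\theta\rangle h_z/9$. Then

$$|a_z|\le4/9,\qquad a_z^2\le4h_z^2/81,\qquad\sum_z\nu(z)a_z=0 .$$

The sub-Gaussian assumption gives

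$$\mathbf Ee^{\psi_z(X_t,Y_t)}\le\exp\Big(a_z+\frac{h_z^2}{162}-\frac{h_z^2}{18}\Big)\le e^{a_z-a_z^2}\le1+a_z .$$

Averaging over $z$ with weights $\nu(z)$ finishes the proof. □

*Proof of Theorem 4.* Condition on the past at the start of an epoch, and let $T\le n$ be its random length. Consider the nonnegative potential

$$\Psi=\sum_{i=0}^m2^i\log\frac1{q_i(z_i(\theta_*))}.$$

Let $\Psi_t$ and $\Psi_t^+$ be its values before and after step 4 of round $t$. Let $r_t$ be the regret of that round, and let $\mathbf E_t$ condition on everything before step 3. By step 2 and Lemma 9,

$$\mathbf E_tr_t\le12(m+1)\varepsilon+\big(2+(m+1)\varepsilon w\big)\mathbf E_tu(X_t)+\frac{54}\varepsilon\,\mathbf E_t\big[\Psi_t-\Psi_t^+\big]. \tag{11}$$

By induction, this also shows that the potentials are integrable.

Level $i$ uses at most $\Gamma/2^i$ partitions, and each starts with uniform weights on at most $e^k$ cells. Telescoping over the lifetime of each partition gives

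$$\sum_{t\le T}(\Psi_t-\Psi_t^+)\le(m+1)k\Gamma .$$

Moreover, $u(X_t)\le2\log(1+\|X_t\|^2_{\overline V_{t-1}^{-1}})=2(\gamma_t-\gamma_{t-1})$, and $\gamma_{T-1}<\Gamma$. Hence

$$\sum_{t\le T}u(X_t)\le\min\{n,\,2\Gamma+1\}\le\min\{3\Gamma,\sqrt{3n\Gamma}\}.$$

Sum (11) and use $\varepsilon n=\varepsilon w\Gamma=k\Gamma/\varepsilon=\sqrt{nk\Gamma}$. The conditional expected regret of the epoch is at most

$$71\,(1+\log_2\Gamma)\sqrt{nk\Gamma}. \tag{12}$$

Thus $\mathbf ER_n$ is at most the expected sum of (12) over the epochs that are started. From one epoch to the next, $k\Gamma$ at least doubles and $\Gamma$ does not decrease. So the sum is at most a constant times its last term.

Finally, the design matrix of an epoch is dominated by that of the whole run, and a budget is doubled only after it has been reached. In terms of the quantities for the whole run, every epoch therefore has

$$k\le\max\{1,\lambda S^2,2H_n^*\},\qquad\Gamma\le\max\{2,2\gamma_n\}.$$

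Substituting these bounds into (12) proves the theorem. □

## E Proof of Theorem 5

Let $\Theta_t$ consist of the vectors in $[-1,1]^d$ that agree with some $f\in\mathcal F$ on the items that have arrived by round $t$. These sets decrease and contain $\theta_*$. We have $S^2=d$, so $\lambda S^2=1$. Since $\|X_t\|_2\le1$, we also have $\gamma_n\le d\log(1+n)$.

Fix $t$. If all actions so far are zero, then $H_t=0$. Otherwise, let $Q$ be the probability distribution on the arrived items with $Q(j)\propto\sum_{s\le t}|X_{s,j}|$. By the Cauchy–Schwarz inequality, every $v\in\mathbb R^d$ satisfies

$$\|v\|_{V_t}^2\le\sum_{s\le t}\sum_j|X_{s,j}|\,v_j^2\le n\sum_jQ(j)\,v_j^2 .$$

For every $Q$ and every $\epsilon\le1$, a class of $[-1,1]$-valued functions with pseudo-dimension $p$ has $L_2(Q)$ entropy at most $Cp\log(2/\epsilon)$ at scale $\epsilon$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). Taking $\epsilon=n^{-1/2}$ gives $H_n^*\le Cp\log n$. The claim now follows from Theorem 4. □
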